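# Indivisible Evidence and the Value of Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Titova and Zhang (2025) show that if the receiver has two actions and every state is unlikely, a sender with verifiable messages can approach his commitment payoff in equilibrium. We determine how far this extends to $K$ actions. Let the sender's state-independent payoff lie in $[0,1]$, and let each of finitely many states have probability at most $\gamma$. On an open convex cone of receiver payoffs in which every action is sometimes optimal, the approximation holds uniformly if and only if the receiver never weakly prefers two other actions at once to the sender's worst action. Against the benchmark of stochastic evidence, it holds if and only if her highest best response is quasiconvex. In both cases the loss is at most $(K-1)\gamma$, and the factor $K-1$ is optimal in the worst case. For arbitrary receiver payoffs in $[0,1]$ under which full disclosure is obedient with margin $\eta$, the loss relative to stochastic evidence is $O(\min\{1,\gamma\sqrt K/\eta\})$. We construct games that attain this order when $K\ge3$, $\eta\le 1/(50K)$, and the sender's payoff is, for instance, linear in the action. All lower bounds cover mixed equilibria.

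## 1. Introduction

A firm that faces a regulator can choose how much of its test record to show. It cannot credibly promise to show a given record one way a third of the time and another way otherwise, unless the two presentations are equally profitable. In this sense verifiable evidence is indivisible. Information design has no such restriction, and it is natural to hope that the difference disappears when no single record is likely.

Titova and Zhang (2025; TZ henceforth) confirm this hope for a receiver with two actions. In their model, a sender who wants a high action learns the state and names a set that contains it. The proof of their Proposition 4 shows that if no state has probability above $\gamma$, some equilibrium is within $\gamma$ of the commitment payoff. The bound does not depend on the receiver's payoffs. TZ also show that with an atomless prior, indivisibility costs a committed sender nothing, whatever the number of actions. Together, these results suggest that small atoms should suffice whenever the commitment outcome gives the sender no reason to reveal the state.

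This suggestion is false. In Example 1 there are three actions and arbitrarily many equally likely states, and every commitment outcome is incentive-compatible. The commitment payoff is nearly one. Yet no equilibrium pays more than the value of the middle action, which can be nearly zero.

Our first two results identify the preferences for which small atoms do suffice. We describe a class of preferences by an open convex cone of receiver payoff vectors. Theorem 1 shows that deterministic evidence approximates stochastic evidence uniformly on the class exactly when the receiver's highest best response is quasiconvex. Theorem 2 treats commitment, for classes in which every action is sometimes optimal. It shows that the approximation of TZ holds exactly when, at any belief, at most one other action is as good for the receiver as the sender's worst action. In both theorems, either the loss is always at most $(K-1)\gamma$ or its worst case does not vanish. The factor $K-1$ cannot be lowered (Proposition 1).

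Our last result gives the exact worst-case rate outside these classes. Suppose the receiver's payoffs lie in $[0,1]$ and full disclosure satisfies each obedience constraint with slack $\eta$. Theorem 3 bounds the loss from indivisibility by $17\gamma\sqrt K/\eta$. It also constructs games with loss at least $\frac1{240}\min\{1,\gamma\sqrt K/\eta\}$, provided that $K\ge3$, $\eta\le1/(50K)$, and the median action pays the sender at most one half. The slack can never exceed $1/K$. Thus, even with slack of the largest possible order, guaranteeing a small loss requires atoms of order $K^{-3/2}$.

### Related Literature

The closest result besides TZ is Theorem 2 of Ali, Kleiner, and Zhang (2026). They fix an environment in which the sender never gains from full revelation, worst-case types exist, and best responses satisfy a continuity condition. They show that equilibria approximate information design once atoms are small enough. That statement is qualitative, and its threshold depends on the environment. For finitely many actions and a state-independent sender, we determine when the threshold can be independent of the receiver's payoffs, and how it scales otherwise.

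Shishkin, Titova, and Zhang (2026) study atomless priors and a receiver who responds to the posterior mean. They show that with three or more actions, the option to reveal the state can make commitment valuable. This force drives one case of our Theorem 2. Koessler and Skreta (2023) use quasiconvexity for a different purpose, to characterize interim optimal outcomes. Kamenica and Lin (2024) relate the value of commitment to the value of randomization in cheap talk.

We borrow several tools. Counting split variables at a vertex follows Lenstra, Shmoys, and Tardos (1990). Rounding one binary digit at a time follows Lovász, Spencer, and Vesztergombi (1986). Hadamard matrices are the classical source of discrepancy lower bounds (see Spencer, 1985), and mixing in full disclosure to create slack is a standard device in persuasion. The upper bound in Theorem 3, and no other result, uses the proof of the Komlós conjecture by Guo, Fang, and Lu (2026); see also Karingula and Lovett (2026).

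## 2. Model

We use the finite-state game of TZ between a sender (S, he) and a receiver (R, she).

1. S learns a state $\theta$, drawn from a full-support prior $\mu$ on a finite set $\Theta$. Throughout, $\gamma$ is an upper bound on $\mu(\theta)$.
2. S sends a message $m\subseteq\Theta$ with $\theta\in m$.
3. R chooses an action $j\in\{1,\dots,K\}$, where $K\ge2$.
4. S receives $v(j)$, where $0=v(1)<\dots<v(K)=1$. R receives $u(j,\theta)$.

An equilibrium is a perfect Bayesian equilibrium in which R's belief after any $m$ is supported on $m$. Both players may mix.

Write $u_\theta=(u(1,\theta),\dots,u(K,\theta))$ and $\delta=\min_{j\ge2}\,(v(j)-v(j-1))$. A *maximizer* of $x\in\mathbb R^K$ is the index of a largest coordinate. Let $h(x)$ and $\ell(x)$ be the highest and lowest maximizers, and let $\ell_\theta=\ell(u_\theta)$. We use two elementary facts repeatedly. A common maximizer of several vectors is a maximizer of their sum. Every maximizer of a vector close enough to $x$ is a maximizer of $x$.

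An *outcome* $\psi$ gives the probability $\psi(j\mid\theta)$ of each action in each state, and $V_\psi$ is S's expected payoff under it. The *pool* of action $j$ has payoff vector
$$z^j=\sum_\theta\mu(\theta)\psi(j\mid\theta)u_\theta .$$

**Definition 1.** An outcome is *obedient* if each $j$ is a maximizer of $z^j$. It is *pointwise incentive-compatible* (pointwise IC) if $\psi(j\mid\theta)>0$ implies $j\ge\ell_\theta$. It is *deterministic* if every $\psi(j\mid\theta)$ is $0$ or $1$.

We compare four payoffs of S:

- $V^*$, the *commitment payoff*, is the maximum over obedient outcomes. An outcome that attains it is a *commitment outcome*.
- $V^S$ is the maximum over obedient, pointwise IC outcomes.
- $V^E$ is the supremum over equilibria.
- $V^D$ is the maximum over deterministic, obedient, pointwise IC outcomes.

## 3. Equilibrium Analysis

By Theorem 1 of TZ, every equilibrium outcome is obedient, and every deterministic, obedient, pointwise IC outcome is an equilibrium outcome. Because S optimizes and can send $\{\theta\}$, every equilibrium also has the following property.

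> **(E)** All messages sent in state $\theta$ give S the same expected payoff, and this payoff is at least $v(\ell_\theta)$.

**Lemma 1.**

(a) $V^D\le V^E\le V^S\le V^*$.

(b) *Partition $\Theta$ into cells, and give each cell $W$ an action $j_W$ such that*
$$\max_{\theta\in W}\ell_\theta\;\le\; j_W\;\le\; h\Big(\sum_{\theta\in W}\mu(\theta)u_\theta\Big).$$
*Then $V^D\ge\sum_W\mu(W)v(j_W)$.*

(c) *Suppose a commitment outcome $\psi$ has $\psi(j\mid\theta)>0$ with $j<\ell_\theta$. Then $r=z^j-\mu(\theta)\psi(j\mid\theta)u_\theta$ satisfies $h(r)<j$. In particular, $r\neq0$, $j\ge2$, and $u(j,\theta)>u(i,\theta)$ for some $i<j$.*

**Proof.** [Part (a)] Only the middle inequality needs an argument. Given an equilibrium, let R answer each on-path message with the highest action she plays after it, as in the proof of Theorem 2 of TZ. The resulting outcome is obedient and weakly better for S. It is pointwise IC by (E).

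[Part (b)] Assign to each cell the highest maximizer of its payoff vector. This outcome is deterministic, obedient, and pointwise IC.

[Part (c)] Suppose $h(r)\ge j$. Replace recommendation $j$ by $\ell_\theta$ in state $\theta$ and by $h(r)$ in all other states. The new outcome is obedient and strictly better for S, a contradiction. Hence $i=h(r)<j$, which rules out $r=0$. Since $r_i>r_j$ and $z^j_i\le z^j_j$, we have $u(j,\theta)>u(i,\theta)$. ∎

The payoff $V^S$ is what S can obtain with *stochastic evidence*. In Section 5 of TZ, S also observes a continuously distributed label that refines the state, and he can make verifiable statements about it. The argument of part (a) bounds every equilibrium payoff of that game by $V^S$. The construction of TZ, which divides each state's labels among the recommended actions, attains $V^S$.

TZ state that construction for outcomes that are IC on average within each state. Because S sees the label before he speaks, a point of timing noted by Gieczewski and Titova (2026), the construction requires the pointwise condition. The two conditions agree if $K=2$ or if the outcome is deterministic.

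Thus $V^*-V^S$ is the loss from the option to reveal the state, and $V^S-V^E$ is the loss from indivisibility. The second loss can be almost total even when atoms are small.

**Example 1.** Let $K=3$, and let the states $0,1,\dots,N$ be equally likely. Set $u_0=(0,9,6)$ and $u_\theta=(3,0,2)/N$ for $\theta\ge1$. Action 3 is a safe choice for R, and state $0$ has high stakes. Every $\ell_\theta$ is at most 2, so Lemma 1(c) shows that every commitment outcome is pointwise IC.

Consider a message sent with probability $s$ in state $0$ and with average probability $t$ in the other states. Its payoff vector is proportional to $(3t,\,9s,\,6s+2t)$, so action 3 is optimal exactly when $t/6\le s\le 2t/3$. Taking $t=1$ and $s=2/3$ gives $V^*=V^S\ge N/(N+1)$.

In an equilibrium, the values of $s$ and of $t$ each sum to one across messages. Some message therefore has $s>0$ and $s\ge t$, and R answers it with action 2. By (E), every message sent in state $0$ pays $v(2)$. Every other on-path message pays zero. Hence $V^E\le v(2)$ for every $N$.

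## 4. Value of Stochastic Evidence

We now ask which restrictions on R's preferences rule out such examples.

**Definition 2.** A *domain* is a nonempty set $D\subseteq\mathbb R^K$ closed under addition and under multiplication by positive scalars. A game is *on $D$* if $u_\theta\in D$ for all $\theta$.

A domain restricts the shape of R's payoffs at every belief but leaves her stakes free. The two-action setting of TZ is $D=\mathbb R^2$. The relevant condition is
$$h(x+y)\le\max\{h(x),\ell(y)\}\qquad\text{for all }x,y\in D.\tag{Q}$$

Condition (Q) implies that $h$ is quasiconvex on $D$, that is, $h(x+y)\le\max\{h(x),h(y)\}$. On an open domain the two are equivalent. Indeed, given a violation of (Q), move a small amount from coordinate $\ell(y)$ of $x$ to the same coordinate of $y$. The sum is unchanged, $h(x)$ does not rise, and $\ell(y)$ becomes the only maximizer of $y$.

For example, (Q) holds on the domain of vectors whose increments $x_j-x_{j-1}$ are nonincreasing in $j$. Above $\max\{h(x),\ell(y)\}$, the increments of $x$ are negative and those of $y$ are nonpositive. This domain covers a receiver who compares the posterior mean with an increasing sequence of cutoffs.

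**Theorem 1.** *Fix $v$ and a domain $D$.*

(a) *If $D$ satisfies (Q), then $V^S-V^D\le(K-1)\gamma$ in every game on $D$.*

(b) *If $D$ is open and violates (Q), then for every $N\ge1$ there is a game on $D$ with $N+1$ equally likely states and $V^S-V^E\ge\delta-\frac1{N+1}$.*

**Proof.** [Part (a)] Let $\psi$ attain $V^S$, and let $T_j=\{\theta:\psi(j\mid\theta)>0\}$. We first replace the obedience constraints for action $j$ by one linear inequality.

Suppose $T_j\ne\varnothing$. The posterior $q_j$ after recommendation $j$ lies in the relative interior of the simplex $\Delta(T_j)$. The set
$$L_j=\Big\{p\in\Delta(T_j): h\Big(\sum_\theta p(\theta)u_\theta\Big)<j\Big\}$$
is open relative to this simplex. It is convex by (Q), and it excludes $q_j$ by obedience.

If $L_j$ is empty, put $f_j=0$. Otherwise, separation gives a nonconstant affine function $f_j$ on $\Delta(T_j)$ with $f_j(q_j)=0$ and $f_j\le0$ on $L_j$. In fact, $f_j<0$ on $L_j$. A zero in $L_j$ would be a local maximum, hence a global one. Then $f_j$ would also be maximized at the interior point $q_j$ and would be constant.

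Write $f_j(\theta)$ for the value at the point mass on $\theta$. Every nonempty $W\subseteq T_j$ now satisfies
$$\sum_{\theta\in W}\mu(\theta)f_j(\theta)\ge0\;\Longrightarrow\; h\Big(\sum_{\theta\in W}\mu(\theta)u_\theta\Big)\ge j.\tag{1}$$

Next, each state helps at most one of these inequalities:
$$\theta\in T_j\text{ and }f_j(\theta)>0\;\Longrightarrow\; j=\ell_\theta.\tag{2}$$
To see this, note that $\ell_\theta\le j$ by pointwise IC, and that $L_j$ contains some $p$ because $f_j\neq0$. Suppose $\ell_\theta<j$. By (Q), $L_j$ contains every mixture of $p$ and the point mass on $\theta$ that gives $p$ positive weight. Taking a limit gives $f_j(\theta)\le0$, a contradiction.

Now maximize $V_{\psi'}$ over outcomes $\psi'$ that use action $j$ only on $T_j$ and satisfy
$$\sum_{\theta\in T_j}\mu(\theta)\psi'(j\mid\theta)f_j(\theta)\ge0\qquad(j=2,\dots,K).\tag{3}$$
Since $\psi$ is feasible, an optimal vertex $\psi'$ has $V_{\psi'}\ge V^S$. Apart from nonnegativity, the program has $|\Theta|+K-1$ constraints, so $\psi'$ has at most that many positive entries. Hence at most $K-1$ states are split between actions.

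Let $W_j$ consist of the unsplit states assigned to $j$ and the split states $\theta\in T_j$ with $f_j(\theta)>0$. These sets are disjoint by (2). Make each remaining state a singleton cell with action $\ell_\theta$.

Relative to (3), we have only increased positive terms and deleted nonpositive ones. Thus (1) applies to each nonempty $W_j$, including $W_1$, since $f_1=0$. Lemma 1(b) now applies. Only split states have changed actions, so $V^D\ge V_{\psi'}-(K-1)\gamma$.

[Part (b)] Since $D$ is open, there are $x,y\in D$ with $j:=h(x+y)>\max\{h(x),h(y)\}$. Choose $M\ge1$ such that $h(y+cx)\le h(y)$ for all $c\in[0,1/M]$. Let $u_0=My$ and $u_\theta=x/N$ for $\theta=1,\dots,N$.

Recommend $j$ in states $1,\dots,N$, and with probability $1/M$ in state $0$. Otherwise recommend $h(y)$. This outcome is obedient and pointwise IC, so $V^S\ge v(j)-\frac1{N+1}$.

In an equilibrium, define $s$ and $t$ for each message as in Example 1. The message's payoff vector is proportional to $sMy+tx$. Some message has $s>0$ and $t\le s$, so it pays at most $v(h(y))$. By (E), so does every message sent in state $0$. All other on-path messages pay at most $v(h(x))$. Therefore $V^E\le v(j-1)$. ∎

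## 5. Value of Commitment

To approach the commitment payoff, S must overcome both losses. This requires R's problem to be close to a binary one.

**Definition 3.** A domain is *exclusive* if each $x\in D$ has at most one $j\ge2$ with $x_j\ge x_1$.

Think of action 1 as buying nothing. Exclusivity says that at no belief are two different products worth buying. Every domain is exclusive when $K=2$, so part (a) below contains Proposition 4 of TZ.

**Theorem 2.** *Fix $v$ and a domain $D$.*

(a) *If $D$ is exclusive, then in every game on $D$ every commitment outcome is pointwise IC, and $V^*-V^D\le(K-1)\gamma$.*

(b) *Suppose $D$ is open and not exclusive, and each action is a maximizer of some vector in $D$. Then for every $N\ge1$ there is a game on $D$ with $N+1$ equally likely states and $V^*-V^E\ge\delta-\frac2{N+1}$.*

**Proof.** [Part (a)] We claim that for $x,y\in D$,
$$h(x+y)=j>h(x)\;\Longrightarrow\;\ell(y)=j.\tag{4}$$
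Here $j\ge2$. If $x_j\ge x_1$, exclusivity would give $h(x)=j$. So $x_j<x_1$, and therefore $y_j>y_1$. By exclusivity, $j$ is the only maximizer of $y$. This proves (4), which implies (Q).

Suppose a commitment outcome has $\psi(j\mid\theta)>0$ with $j<\ell_\theta$. By Lemma 1(c), $j\ge2$, and the rest of the pool has a vector $r\in D$ with $h(r)<j$. Obedience and exclusivity give $h(z^j)=j$. Then (4) gives $\ell_\theta=j$, a contradiction. Hence $V^*=V^S$, and Theorem 1(a) gives the bound.

[Part (b)] If (Q) fails, apply Theorem 1(b). So assume (Q).

We first find a vector with two maximizers above 1. Because $D$ is not exclusive, some $x\in D$ has a maximizer $k\ge2$ and another index $k'\ge2$ with $x_{k'}\ge x_1$. Choose $x'\in D$ with maximizer $k'$. Along the segment from $x$ to $x'$, coordinate $k'$ is at least coordinate 1, so every point has a maximizer above 1.

The segment is thus covered by the closed sets on which $2,\dots,K$, respectively, are maximizers. At least two of these sets are nonempty. Since the segment is connected, two of them meet. Raising the two corresponding coordinates slightly gives $z\in D$ with exactly two maximizers, $1<i<j$.

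By openness, some $b\in D$ has 1 as its only maximizer. Scale $b$ down until coordinates $i$ and $j$ of $z+b$ both exceed all others. By (Q), $h(b+z)\le i$, so $\beta:=b_i-b_j>0$. Obtain $y$ from $z$ by adding $\lambda\beta$ to coordinate $j$, where $0<\lambda\le\frac1{N+1}$ is small enough that $y\in D$. Then $j$ is the only maximizer of $y$, and $i$ is the only maximizer of $y+b$.

Let $u_0=y$ and $u_\theta=b/N$ for $\theta=1,\dots,N$. Disclosing nothing gives $V^*\ge v(i)\ge\delta$.

Now take an obedient, pointwise IC outcome. State $0$ receives no action below $j$ by pointwise IC, and no action above $j$ by (Q). All other nonempty pools receive action 1. The pool of $j$ has a vector proportional to $y+tb$, where $t$ is the average probability of $j$ in states $1,\dots,N$. Obedience against $i$ requires $t\le\lambda$. Hence
$$V^E\le V^S\le\frac{1+\lambda N}{N+1}\le\frac2{N+1}.\qquad∎$$

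The factor $K-1$ in Theorems 1(a) and 2(a) is the best one that holds for all $v$.

**Proposition 1.** *For every $v$, every $\rho\in(0,1)$, and every $N\ge2(K-1)$, there is a game on an open exclusive domain, with $N$ states of probability $\gamma=1/N$, such that*
$$V^S-V^E\ge\rho\gamma\sum_{j=2}^Kv(j).$$
*The right side approaches $(K-1)\gamma$ as $\rho$ and $v(2)$ approach one.*

**Proof.** The domain $\{x: x_i+x_j<2x_1\text{ for all distinct }i,j\ge2\}$ is open and exclusive. Let $\Theta=\{1,\dots,N\}$, and let action 1 always pay R zero. Let action $j\ge2$ pay $\rho$ in state $j$ and $-1$ in every other state. This is a game on that domain.

Pool each state $j\in\{2,\dots,K\}$ with a share $\rho$ of a separate state outside $\{2,\dots,K\}$, and recommend action 1 otherwise. This gives $V^S\ge(1+\rho)\gamma\sum_jv(j)$.

In equilibrium, suppose R plays $j\ge2$ with positive probability after an on-path message. Then the message is sent in state $j$, and R's response is supported on $\{1,j\}$. By (E), she plays $j$ for sure. So R never mixes on the path, and (E) makes the outcome deterministic. Since $\rho<1$, obedience allows action $j$ only in state $j$. Thus $V^E\le\gamma\sum_jv(j)$. ∎

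## 6. A Model with an Obedience Margin

In Example 1, R's stakes in most states become negligible relative to her stakes in state $0$. We now allow payoffs of any shape but limit this kind of imbalance.

**Definition 4.** A game has *margin* $\eta>0$ if $u$ takes values in $[0,1]$ and
$$\sum_{\theta:\,h(u_\theta)=j}\mu(\theta)\big(u(j,\theta)-u(i,\theta)\big)\ge\eta\qquad\text{for all }i\ne j.$$

In words, a fully informed R loses at least $\eta$ by always replacing one action with another. The sums for different $j$ range over disjoint sets of states, so $\eta\le1/K$.

**Theorem 3.**

(a) *In every game with margin $\eta$,*
$$V^S-V^D\le17\,\frac{\gamma\sqrt K}{\eta}.$$

(b) *Let $K\ge3$, $v(\lceil K/2\rceil)\le\frac12$, $0<\eta\le\frac1{50K}$, and $0<\gamma\le1$. There is a game with margin $\eta$ and atoms at most $\gamma$ in which every commitment outcome is pointwise IC and*
$$V^*-V^E=V^S-V^E\ge\frac1{240}\min\Big\{1,\frac{\gamma\sqrt K}{\eta}\Big\}.$$

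The condition on $v$ holds whenever $v$ is linear or convex in $j$.

### 6.1. Upper Bound

We use Theorem 1.1 of Guo, Fang, and Lu (2026): *for any finite family of vectors $w_k\in\mathbb R^d$ with $\|w_k\|_2\le1$, there are signs $\varepsilon_k\in\{-1,1\}$ with $\|\sum_k\varepsilon_kw_k\|_\infty<3\sqrt{2\pi}$.*

**Lemma 2.** *Let $c_{\theta j}\in\mathbb R^d$ satisfy $\|c_{\theta j}-c_{\theta k}\|_2\le B$ for all $\theta,j,k$. For every outcome $\psi$ there is a deterministic outcome $\alpha$ that vanishes wherever $\psi$ does and satisfies*
$$\Big\|\sum_{\theta,j}\big(\alpha(j\mid\theta)-\psi(j\mid\theta)\big)c_{\theta j}\Big\|_\infty\le3\sqrt{2\pi}\,B.$$

**Proof.** First suppose that all entries of $\psi$ are multiples of $2^{-p}$, with $p\ge1$. In each state, an even number of entries are odd multiples. Pair them, and apply the signing theorem to the vectors $c_{\theta j}-c_{\theta k}$, one for each pair. Within each pair, move probability $2^{-p}$ in the direction given by its sign.

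The result is an outcome whose entries are multiples of $2^{-(p-1)}$, and zero entries remain zero. The sum changes by at most $3\sqrt{2\pi}\,B\,2^{-p}$ in each coordinate. Repeating this step and adding the errors proves the claim for dyadic $\psi$.

A general $\psi$ is a limit of dyadic outcomes with the same support. There are finitely many deterministic outcomes, so one of them works along a subsequence, and hence in the limit. ∎

**Proof of Theorem 3(a).** Define vectors $c_{\theta j}$ with one payoff coordinate and one coordinate for each pair of actions. The payoff coordinate of $c_{\theta j}$ is $\mu(\theta)v(j)$. For each $i<j$, its coordinate $(i,j)$ is $\mu(\theta)(u(j,\theta)-u(i,\theta))$. Its other coordinates are zero. Then $\|c_{\theta j}-c_{\theta k}\|_2\le\gamma\sqrt{2K}$, so the error in Lemma 2 is at most $e:=11\gamma\sqrt K$.

Let $t=e/\eta$. If $t\ge1$, the claim is trivial. Otherwise, mix an outcome attaining $V^S$, with weight $1-t$, and the outcome that always recommends $h(u_\theta)$, with weight $t$. The mixture $\psi$ is pointwise IC, and $V_\psi\ge V^S-t$. Each pair coordinate of $\sum_{\theta,j}\psi(j\mid\theta)c_{\theta j}$ is at least $t\eta=e$.

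Round $\psi$ to $\alpha$ by Lemma 2. The pair coordinates remain nonnegative. So on the cell where $\alpha$ recommends $j$, R weakly prefers $j$ to every lower action, and her highest best response is at least $j$. Also, $\alpha$ is pointwise IC. Lemma 1(b) and $\eta\le\frac12$ give
$$V^D\ge V^S-t-e\ge V^S-\frac{3e}{2\eta}\ge V^S-17\,\frac{\gamma\sqrt K}{\eta}.\qquad∎$$

### 6.2. Lower Bound

The construction has three kinds of states. *Anchor* states supply the margin and prevent R from mixing with action $K$. *Filler* states have low stakes, so a little slack in the pool of $K$ admits many of them. They also bias that pool, and *balancing* states are needed to offset the bias. Half of each balancing state offsets it exactly. Any selection of whole balancing states leaves an error, which uses up slack and displaces filler.

**Proof of Theorem 3(b).**

*Step 1: the game.* Let $n\in\{1,4,16,\dots\}$ be the largest value with $2n\le\lceil K/2\rceil$. Then
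$$2n<K,\qquad \frac{\sqrt K}{4}<\sqrt n\le\frac{\sqrt{K+1}}2\le\frac K3 .$$
Let $H$ be the Sylvester Hadamard matrix of order $n$. Its entries are $\pm1$, its first row consists of ones, $H^\top H=nI$, and $H\mathbf 1=(n,0,\dots,0)^\top$. Put
$$a=3\eta\le\frac1{16K},\qquad g=\min\Big\{\gamma,\frac a{\sqrt n}\Big\},\qquad s=g\sqrt n\le a.$$
These choices give
$$ng=s\sqrt n\le\frac{sK}3\le\frac s{48a}\le\frac1{48}.\tag{5}$$

Call actions $1,\dots,2n$ the *rivals* of $K$. The states are as follows.

- There are $n$ balancing states, each of probability $g$. In the $k$th, actions $2r-1$ and $2r$ pay R the amounts $H_{rk}$ and $-H_{rk}$, for $r=1,\dots,n$. Action $K$ pays $0$, and all other actions pay $-1$.
- The filler states have total probability $\frac12$. Actions $2r-1$ and $2r$ pay $-g(H\mathbf 1)_r$ and $g(H\mathbf 1)_r$. Action $K$ pays $-2a$, and all other actions pay $-1$.
- The anchors of class $K$ have total probability $a$. Action $K$ pays $1$, and all other actions pay $0$.
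- For $1<j<K$, the anchors of class $j$ have total probability $a$. Action $j$ pays $1$, action 1 pays $0$, action $K$ pays $-2$, and all other actions pay $-1$.
- The anchors of class 1 have the remaining probability, which is at least $\frac12-\frac1{16}-\frac1{48}>Ka$. Action 1 pays $0$, action $K$ pays $-2$, and all other actions pay $-1$.

Divide the filler and each anchor class into states of probability at most $\gamma$. Payoffs lie in $[-2,1]$, and in class $j$ action $j$ beats every other action by at least one. The rescaling $u\mapsto(u+2)/3$ therefore gives margin $a/3=\eta$. It does not affect behavior, so we work with the unscaled payoffs.

Balancing states have $\ell_\theta=1$, and filler states have $\ell_\theta=2$. In anchor states, $u(j,\theta)$ is nonincreasing in $j$ on $j<\ell_\theta$. By Lemma 1(c), every commitment outcome is pointwise IC. Hence $V^*=V^S$.

*Step 2: the commitment payoff.* Recommend $K$ in class $K$, in all filler states, and with probability $\frac12$ in each balancing state. In this pool, action $K$ and every rival have total payoff zero. Any other action has negative total payoff.

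For $1<j<K$, recommend $j$ in class $j$ and on probability mass $a$ from class 1. In this pool, actions 1 and $j$ have total payoff zero, and the rest are negative.

Recommend action 1 otherwise. It is optimal in each state that remains. The outcome is therefore obedient, and
$$V^*\ge V_0:=\frac12+a+2a\sum_{1<j<K}v(j).\tag{6}$$

*Step 3: action $K$ is never randomized.* We claim that $K$ is not optimal at any belief that excludes class $K$. Compare $K$ with an even mixture of actions 1 and 2. The mixture is strictly better in filler states and in anchor classes below $K$, and it is equally good in balancing states. So the belief would have to be a distribution $q$ on balancing states alone. But $Hq\ne0$, so some rival then has positive payoff, while $K$ pays zero. This proves the claim.

Fix an equilibrium with outcome $\alpha$. Any on-path message after which R may play $K$ is sent in some state of class $K$. By (E), that message pays $1$, and so does every message used in any state that sends it. Hence $\alpha(K\mid\theta)\in\{0,1\}$ for all $\theta$. Let $W$ be the set of states with $\alpha(K\mid\theta)=1$. It contains class $K$.

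*Step 4: $W$ omits some filler.* Let $f\le\frac12$ be the probability of the filler in $W$. Let $w$ be the probability of the anchors of classes below $K$ in $W$. Let $\chi\in\{0,1\}^n$ indicate the balancing states in $W$.

In those lower anchor states, every rival beats $K$ by at least one. Obedience of $K$ against all rivals thus gives
$$a-w-2af\;\ge\; g\,\|H(\chi-f\mathbf 1)\|_\infty .$$
Each entry of $\chi-f\mathbf 1$ has absolute value at least $f$. Since $H^\top H=nI$,
$$\|H(\chi-f\mathbf 1)\|_\infty\ge\frac{\|H(\chi-f\mathbf 1)\|_2}{\sqrt n}=\|\chi-f\mathbf 1\|_2\ge f\sqrt n .$$
Therefore $(2a+s)f+w\le a$. Using $2a+s\le3a\le\frac12$, we obtain
$$f+2w\;\le\;\frac a{2a+s}\;\le\;\frac12-\frac s{6a}.\tag{7}$$

*Step 5: lower actions do not make up the loss.* For each $j<K$, multiply the obedience inequality of $j$ against action 1 by $v(j)$, and add it to S's payoff. This gives
$$V_\alpha\le\mu(W)+\sum_{\theta\notin W}\mu(\theta)\max_{j<K}\;v(j)\big(1+u(j,\theta)-u(1,\theta)\big).$$
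We bound the maximum for each kind of state.

- In anchor class $i<K$, it equals $2v(i)$.
- In a balancing state, it is at most $1$, because action 1 is optimal there.
- In a filler state, it is at most $\frac12+ng$. A rival has $v(j)\le\frac12$ and a second factor between $0$ and $1+2ng$. Any other $j<K$ has second factor $ng$.

Adding these bounds,
$$V_\alpha\le a+w+f+\Big(\frac12-f\Big)\Big(\frac12+ng\Big)+ng+2a\sum_{1<j<K}v(j)\le V_0-\frac14+\frac{f+2w}2+\frac32ng .$$
By (5) and (7),
$$V_\alpha\le V_0-\frac s{12a}+\frac s{32a}\le V_0-\frac s{20a}.$$
Finally,
$$\frac sa=\min\Big\{1,\frac{\gamma\sqrt n}{3\eta}\Big\}\ge\frac1{12}\min\Big\{1,\frac{\gamma\sqrt K}\eta\Big\}.$$
The equilibrium was arbitrary, so (6) completes the proof. ∎

**Corollary 1.** *Let $K$, $v$, and $\eta$ be as in Theorem 3(b), and let $0<\varepsilon<\frac1{240}$. Consider the guarantee that $V^S-V^E\le\varepsilon$ in all games with margin $\eta$ and atoms at most $\gamma$. It holds if $\gamma\le\varepsilon\eta/(17\sqrt K)$, and it fails if $\gamma>240\,\varepsilon\eta/\sqrt K$.*

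The corollary follows directly from Theorem 3 and Lemma 1(a). At $\eta=1/(50K)$, the critical atom size is of order $\varepsilon K^{-3/2}$. Under (Q), atoms of size $\varepsilon/(K-1)$ suffice, and no margin is needed.

## 7. Conclusion

With two actions, making every state unlikely is enough for verifiability to substitute for commitment. Among open domains in which every action is sometimes optimal, this remains true uniformly only on exclusive domains. Quasiconvexity marks the corresponding boundary for stochastic evidence. For general preferences with margin $\eta$, the relevant measure of smallness is $\gamma\sqrt K/\eta$. We have shown that this rate is optimal when $K\ge3$, $\eta\le1/(50K)$, and the median action pays the sender at most one half. We have not determined the best constants, or the exact dependence of the rate on other sender payoffs.
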